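# Massively Parallel Randomized Greedy MIS in Sublogarithmic Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scan the vertices of a graph in random order and keep each vertex that has no kept neighbor. The result is the randomized greedy maximal independent set (MIS), whose vertices are the cluster centers of the `PIVOT` algorithm for correlation clustering. We study how fast this exact set can be computed in the Massively Parallel Computation (MPC) model with $\widetilde O(n^\delta)$ memory per machine. On general graphs the best known bound was $O(\log n)$ rounds. Cambus, Choo, Miikonen and Uitto (DISC '21) asked whether $O(\sqrt{\log\Delta}+\log\log n)$ rounds suffice for maximum degree $\Delta$.

Our main result is an algorithm that runs in $O(\log\lambda/\sqrt{\log n}+\log\log n)$ rounds on graphs of arboricity $\lambda$, using $\widetilde O(m+n^{1+\delta})$ global memory. This is $O(\sqrt{\log n})$ on every graph. It is $O(\log\log n)$ whenever $\lambda\le 2^{\sqrt{\log n}}$, which is optimal under the 1-vs-2 cycles conjecture. With near-linear global memory, we obtain $O(\sqrt{\log n})$ rounds on every graph and $O(\log\log n)$ rounds for polylogarithmic degree.

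## 1 Introduction

Given an ordering $\pi$ of the vertices of a graph, the *greedy MIS* contains a vertex exactly when it contains none of its earlier neighbors. When $\pi$ is uniformly random, this set has properties that an arbitrary MIS lacks. For example, assigning every other vertex to its earliest neighbor in the set gives the `PIVOT` clustering, a 3-approximation (in expectation) for correlation clustering [1]. Also, the output is a fixed function of the graph and the ordering, so a parallel run reproduces the sequential one [4].

In the strongly sublinear memory regime of MPC, this particular MIS has been much more expensive than an arbitrary one. Ghaffari and Uitto [19] find *some* MIS in $\widetilde O(\sqrt{\log n})$ rounds, using a process designed to be sparsified. The greedy process leaves no such freedom, and its dependency depth is $\Theta(\log n)$ in the worst case [13].

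Cambus, Choo, Miikonen and Uitto (CCMU) [5] compute the randomized greedy MIS in $O(\log\Delta\cdot\log^3\log n)$ rounds, or in $O(\log\Delta\cdot\log\log n)$ rounds with extra global memory. Their subroutine for the latter setting takes $O(\log\Delta+\log\log n)$ rounds when applied to the whole graph. None of these bounds is sublogarithmic for $\Delta=n^{\Omega(1)}$. They pose two questions about greedy MIS.

- **Their Question 1.** For polylogarithmic $\Delta$, do $O(\log\log n)$ rounds suffice without extra global memory?
- **Their Question 2.** In general, do $O(\log\Delta+\log\log n)$ or even $O(\sqrt{\log\Delta}+\log\log n)$ rounds suffice?

We answer both affirmatively.

### 1.1 Computational model

In the MPC model [22], the input is spread over machines with $S$ words of memory each. In a round, every machine computes locally and then sends and receives $O(S)$ words. We take $S=\widetilde O(n^\delta)$ for an arbitrary constant $\delta\in(0,1)$. The *global memory* is the total memory of all machines. Sorting, prefix sums and batched lookups take $O(1)$ rounds and linear global memory [20].

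### 1.2 Our contributions

The input is a graph with $n$ vertices and $m$ edges, together with a uniformly random ordering $\pi$. All our algorithms output exactly the greedy MIS of $\pi$, with high probability.

1. Our main result (Theorem 17) takes
$$O\!\left(\frac{\log\lambda}{\sqrt{\log n}}+\log\log n\right)$$
rounds on $\lambda$-arboric graphs, with $\widetilde O(m+n^{1+\delta})$ global memory. This answers Question 2 of [5]. The first term is $o(\sqrt{\log\lambda})$ whenever $\lambda=n^{o(1)}$. The same bound holds for the exact `PIVOT` clustering (Corollary 18).

2. We give a tradeoff between rounds and memory (Theorem 14). For any constant $\varepsilon>0$ and $\Delta^\varepsilon\le B\le n^\delta$, global memory $\widetilde O(m+nB)$ suffices for $O(\log\Delta/\sqrt{\log B}+\log\log n)$ rounds. So $O(\sqrt{\log\Delta}+\log\log n)$ rounds need only $\widetilde O(m+n\Delta^\varepsilon)$ global memory.

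3. With $\widetilde O(m+n)$ global memory, we use $O(\sqrt{\log n})$ rounds on every graph and $O(\log\log n)$ rounds for polylogarithmic $\Delta$ (Corollary 15). The latter answers Question 1 of [5]. For intermediate $\Delta$, this version reaches $O(\sqrt{\log\Delta}+\log\log n)$ only up to a factor $\log\log\log n$ in the second term.

4. Under the 1-vs-2 cycles conjecture, the term $\log\log n$ is necessary even for $\Delta=2$ (Theorem 19). Our main result is therefore conditionally optimal whenever $\log\lambda=O(\sqrt{\log n}\cdot\log\log n)$.

We make no attempt to optimize constants, and some are very large.

### 1.3 Outline and notation

#### 1.3.1 Outline

Section 2 explains the ideas. Section 3 gives the simulation algorithm, and Section 4 proves that the vertices it leaves undecided form small components. Section 5 combines the two, and Section 6 lists open questions. The remaining proofs are in Appendix A.

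#### 1.3.2 Notation

Let $G=(V,E)$ be the input graph, with open and closed neighborhoods $N(v)$ and $N[v]$. Distances are measured in $G$, paths are simple, and $\log$ has base 2. We assume that $n$ is large and put $\Lambda=\log^4 n$. The parameters $\Delta$ and $\lambda$ are known upper bounds on the maximum degree and the arboricity. In Sections 3 and 4 and their proofs, we assume $\Lambda\le\Delta\le n$. "With high probability" (w.h.p.) means with probability $1-O(n^{-\kappa})$ for an arbitrary constant $\kappa$.

We generate $\pi$ by sorting independent rate-1 exponential *times* $t_v$, and say that $v$ *rings* at time $t_v$. An algorithm that is given only $\pi$ can obtain the vertices ringing before a fixed time by taking a prefix of binomially distributed length.

Let $I$ be the greedy MIS. The *pivot* $p(v)$ is the earliest vertex of $I\cap N[v]$, and $\tau_v=t_{p(v)}\le t_v$ is the time at which $v$ is removed. The vertices *alive* at time $s$ are $A_s=\{v:\tau_v\ge s\}$. Given the history before time $s$, the ordering of $A_s$ is uniform, and the rest of $I$ is the greedy MIS of $G[A_s]$.

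A path is *descending* if times decrease along it. It is a *query path* if $t_u\le\tau_v$ whenever $u$ directly follows $v$. Query paths are descending.

**Model 1 (Near-linear global memory).** Local memory is $\widetilde O(n^\delta)$ and global memory is $\widetilde O(m+n)$.

**Model 2 (One machine per vertex).** Local memory is $\widetilde O(n^\delta)$ and global memory is $\widetilde O(m+n^{1+\delta})$.

### 1.4 Further related work

Blelloch, Fineman and Shun [4] bounded the parallel depth of randomized greedy MIS by $O(\log^2 n)$, and Fischer and Noever [13] improved this to the tight $O(\log n)$. Mitrović and Sheu [24] extended the latter bound to all query paths. Yoshida, Yamamoto and Ito [25] bounded the expected total number of query paths, and Dalirrooyfard, Makarychev and Mitrović [11] gave a proof by a potential function. For a worst-case starting vertex of a tree, DMMR [12] proved a $\mathrm{poly}(\Delta)$ bound. We need instead to control many nearby paths jointly, in arbitrary graphs.

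With $\widetilde O(n)$ memory per machine, GGKMR [15] use the greedy process to find an MIS in $O(\log\log\Delta)$ rounds. In the strongly sublinear regime, an arbitrary MIS can be found in $O(\sqrt{\log\Delta}\log\log\Delta+\sqrt{\log\log n})$ rounds [19], or in $O(\sqrt{\log\lambda}\log\log\lambda+\log\log n)$ rounds [17]. On general graphs, our bound improves on these by a factor $\log\log n$. For constant degree, $O(\log\log\log n)$ rounds suffice for an arbitrary MIS [9], so Theorem 19 conditionally separates the two problems. A bound of the form $\widetilde O(\log\Delta/\sqrt{\log n}+1)$ is known for an arbitrary MIS in the congested clique [14].

If only the cost of a correlation clustering matters, constantly many rounds suffice. Truncated versions of `PIVOT` give ratio $3+\varepsilon$ [3, 10], and other methods give ratios below 2 [8]. These algorithms do not compute the greedy MIS, and we claim no new approximation ratio.

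## 2 Techniques

### 2.1 Graph exponentiation on cheap paths

Graph exponentiation [23] lets a vertex learn its $R$-hop neighborhood in $O(\log R)$ rounds, provided the neighborhood fits in memory. We exponentiate only along *cheap* paths. An edge to the $i$-th earliest undecided neighbor costs $(2i)^2$, and costs multiply along a path. At most $b$ paths of cost at most $b$ leave any vertex. Costs fall as vertices are decided, and the exponentiation continues without restarting.

Keeping only early neighbors is an idea from streaming versions of `PIVOT` [6, 7], and Ghaffari and Grunau [16] prune during exponentiation. Pipelining appears in the work of Ghaffari, Grunau and Jin [17], and CCMU suggested it for the present problem.

A vertex of $I$ can remain undecided for two reasons. It may have a long dependency path. Or it may depend on a vertex with many early undecided neighbors. In the second case, one of those neighbors has a much earlier pivot, and we can *jump* to that pivot. Since the relevant times span only a factor $\mathrm{poly}(\Delta)$, there are few jumps. We call a dependency path with jumps a *chain*.

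**Lemma 3 (Progress (Informal)).** After $O(\log\Delta/\sqrt{\log b}+\log\log n)$ rounds, every undecided vertex of $I$ starts a chain of length $C\log\Delta$, for any desired constant $C$.

### 2.2 Shattering for the greedy process

**Theorem 4 (Shattering (Informal)).** The vertices whose pivots start such chains induce components of size $\mathrm{poly}(\Delta,\log n)$.

The usual shattering argument [2] needs the bad event at a vertex to be determined within constant distance. Here it depends on distance $\Theta(\log\Delta)$, so we count connected families of chains directly.

The count rests on one observation: making vertices of $I$ ring earlier does not change $I$. If we divide the times of all the $I$-vertices of a family by the same factor, we get another family of the same kind. Its probability density is exponentially larger if the chains passed through crowded neighborhoods. Comparing the expected count with itself therefore shows that a typical family avoids crowded neighborhoods. Such a family has a short description, so there are few of them.

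## 3 Pipelined simulation of greedy MIS

We use the following form of the standard degree reduction [4]. Its proof is in Appendix A.1.

**Lemma 5.** With probability at least $1-\exp(-\log^3 n)$, the following hold for all $0<s\le s'$.

- (a) Every time $t_v$ is at most $\Lambda$.
- (b) $G[A_s]$ has maximum degree at most $\Lambda/s$.
- (c) Every $v\in A_s$ has at most $\Lambda s'/s$ neighbors $u\in A_s$ with $t_u\le s'$.
- (d) Every vertex has at most $\Lambda\max\{1,\Delta s'\}$ neighbors $u$ with $t_u\le s'$.

**Definition 6 (Chains).** Let $x,x'\in I$.

- A *step* is a path $(x,w,x')$ with $t_w<t_x$ and $p(w)=x'$.
- A *jump* is a path $(x,a,u,x')$ with $t_a<t_x$, $t_u\le\tau_a$, $p(u)=x'$ and $t_{x'}\le t_x/\Lambda$.

Steps and jumps are *links*. A *chain* is a concatenation of links, or a single vertex of $I$. Its *size* is its number of vertices in $I$. A chain without jumps is a *dependency path*, as in [13]. Every chain is a query path.

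Let $U_T$ be the set of undecided vertices at the start of iteration $T$. If $u$ is an earlier neighbor of $v$ in $G[U_T]$, let $\mathrm{idx}_T(v,u)$ be the number of neighbors of $v$ in $U_T$ with time at most $t_u$. For a descending path in $G[U_T]$, define
$$\mathrm{cost}_T(v_0,\dots,v_k)=\prod_{i=1}^k\bigl(2\,\mathrm{idx}_T(v_{i-1},v_i)\bigr)^2 .$$

> **Algorithm 1: Greedy MIS with budget $b$**
>
> Set $U_1=V$ and $\mathcal P_0=\emptyset$. For $T=1,2,\dots$:
>
> 1. Let $\mathcal P_T$ consist of the descending paths in $G[U_T]$ with $\mathrm{cost}_T\le b$ that are single edges or concatenations of two paths of $\mathcal P_{T-1}$.
> 2. Recursively, call a path $P$ *certified* if, for every earlier neighbor $w\in U_T$ of its last vertex, $\mathcal P_T$ contains a certified extension $(P,w,x')$.
> 3. Output every $v\in U_T$ whose one-vertex path is certified. Remove these vertices and their neighbors to obtain $U_{T+1}$.

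**Lemma 7.** Algorithm 1 outputs only vertices of $I$, and $v\in U_T$ implies $p(v)\in U_T$. A vertex $x\in I\cap U_T$ is output in iteration $T$ if all nontrivial dependency paths from $x$ in $G[U_T]$ lie in $\mathcal P_T$. If $b^2=\widetilde O(n^\delta)$ and at most $n'$ vertices are non-isolated, an iteration takes $O(1)$ rounds and $\widetilde O(m+n+n'b^2)$ global memory.

*Proof.* Assume that all previous outputs lie in $I$. Then every neighbor in $I$ of a vertex of $U_T$ is itself in $U_T$, which gives the claim about pivots.

By induction on its time, the last vertex of a certified path lies in $I$. Indeed, each of its earlier neighbors in $U_T$ has a neighbor in $I$, so it has no earlier neighbor in $I$.

Conversely, a dependency path in $G[U_T]$ extends by the step through $w$ and $p(w)$, for every earlier neighbor $w\in U_T$ of its last vertex. If all dependency paths from $x$ are stored, the same induction shows that they are all certified, including the trivial one.

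The sum of $1/\mathrm{cost}_T$ over the nontrivial descending paths from a vertex is at most $\sum_{k\ge1}(\pi^2/24)^k<1$. So each vertex starts at most $b$ paths of $\mathcal P_T$, each with at most $\log b$ edges. We store them with that vertex.

The indices and the numbers of earlier undecided neighbors are computed by sorting. Each vertex fetches the paths stored at the endpoints of its own paths, and then looks up the current data of their vertices and edges. This is $\widetilde O(b^2)$ words per non-isolated vertex. Line 2 is then a local computation. ∎

**Lemma 8.** Let $T>h\ge0$, and let $P\notin\mathcal P_T$ be a nontrivial descending path in $G[U_T]$ with at most $2^h$ edges. Then for some $k\in\{0,\dots,h\}$, $P$ has a subpath with at most $2^{h-k}$ edges and $\mathrm{cost}_{T-k}>b$.

*Proof.* If $\mathrm{cost}_T(P)>b$, take $k=0$. Otherwise $P$ is not a single edge. Split it into two paths with at most $2^{h-1}$ edges each. One of them is missing from $\mathcal P_{T-1}$, and we apply induction to it. ∎

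**Lemma 9 (Progress).** Let $b\ge\Lambda^{20}$ and let $r$ be a positive integer. If the conclusions of Lemma 5 hold, then after
$$O\!\left(\log\log b+\frac{\log\Delta}{\sqrt{\log b}}+r\cdot\frac{\sqrt{\log b}+\log\Lambda}{\log b}\right)$$
iterations, every undecided vertex of $I$ starts a chain of size $r$.

*Proof.* Put $L=\sqrt{\log b}+\log(2\Lambda)$, and let $R=2^h$ be the largest power of two that is at most $(\log b)/(4L)$. Our assumption on $b$ gives $R\ge2$. Define the height $H(x)=\log\max\{1,\Delta t_x\}$, which lies in $[0,2\log\Delta]$.

We claim that for $T>h$ and $x\in I\cap U_{T+1}$, one of the following holds.

1. A dependency path with $R/2$ steps leads from $x$ to a vertex of $U_T$.
2. For some $k\in\{0,\dots,h\}$, a chain leads from $x$ to a vertex $x'\in U_{T-k}$ with $H(x')\le H(x)-2^kL$.

Suppose the first fails. By Lemma 7, some dependency path $P$ from $x$ in $G[U_T]$ is missing from $\mathcal P_T$, and it has fewer than $R$ edges. Take $k$ from Lemma 8 and put $g=2^{2^kL}\ge2\Lambda$. Some edge $(a,a')$ of $P$ satisfies
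$$\bigl(2\,\mathrm{idx}_{T-k}(a,a')\bigr)^2>b^{2^k/R}\ge g^4,$$
so $\mathrm{idx}_{T-k}(a,a')>\Lambda g$. Since $t_{a'}\le\tau_a$, more than $\Lambda g$ neighbors $u\in U_{T-k}$ of $a$ have $t_u\le\tau_a$.

By Lemma 5(d), $\Delta\tau_a>g$. By Lemma 5(c) with $s=\tau_a/g$ and $s'=\tau_a$, one of these neighbors has $\tau_u<\tau_a/g$. This $u$ is not in $I$, since otherwise $\tau_a\le t_u=\tau_u$. Put $x'=p(u)\in U_{T-k}$.

Follow $P$ to $a$ and continue to $u$ and $x'$. If $a\in I$, then $(a,u,x')$ is a step. Otherwise, let $y$ precede $a$ on $P$. Then $(y,a,u,x')$ is a jump, because $t_{x'}<\tau_a/g<t_y/\Lambda$. Finally, $\max\{1,\Delta t_{x'}\}\le\Delta\tau_a/g\le\Delta t_x/g$. This proves the claim.

Start from $x\in I\cap U_{T+1}$ and apply the claim repeatedly until the iteration number is at most $h$. The first case lowers this number by 1. The second lowers it by $k+1\le2^k$, and lowers the height by at least $2^kL$. Heights never increase along a chain, so the second case accounts for at most $(2\log\Delta)/L$ iterations in total.

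If $T\ge h+(2\log\Delta)/L+2r/R$, the first case therefore occurs at least $2r/R$ times. The concatenated chain then has size at least $r$. ∎

## 4 Structural properties of randomized greedy MIS

Let $F(y)$ be the set of vertices that have a query path to $y$, including $y$ itself.

**Lemma 10 (Influence).** W.h.p., $|F(y)|\le\Delta^9$ for every vertex $y$.

*Proof sketch.* As $F(y)$ grows over time, the number of edges along which it can still spread has nonpositive drift and bounded jumps. The full proof is in Appendix A.2. ∎

**Definition 11.** Let $1\le z\le q\le K$. A *$(K,q,z)$-constellation* is a sequence of $q$ chains of total size $K$ such that:

- any two of the chains are at distance at least 3;
- each chain after the first $z$ has an $I$-vertex within distance 10 of an $I$-vertex of an earlier chain.

**Lemma 12 (Counting constellations).** There is an absolute constant $c\ge1$ such that, for $K=O(\log n)$, the expected number of $(K,q,z)$-constellations is at most $n^z\Delta^{cq}8^{-K}$.

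*Proof sketch.* This is the rescaling argument of Section 2.2. The full proof is in Appendix A.2. ∎

Put $r=\lceil(c+20)\log\Delta\rceil$ and $K_0=\lceil(\kappa+c+1)\log n\rceil$. Call $x\in I$ *deep* if it starts a chain of size $r$, and let $U^*=\{v:p(v)\text{ is deep}\}$.

**Theorem 13 (Shattering).** W.h.p., the following hold.

1. No chain has size $K_0$.
2. Every component of $G[U^*]$ has at most $\Delta^{13}$ vertices.
3. $|U^*|\le\Delta^{13}+n\Delta^{-40}$.

*Proof.* Part 1 is Lemma 12 with $q=z=1$.

For each deep $x$, fix a chain $P_x$ of size $r$ starting at $x$. A family of chains *captures* $x$ if $P_x$ comes within distance 2 of the family. A family of total size $K$ has at most $3K$ vertices. By Lemma 10 it captures at most $3K\cdot2\Delta^2\cdot\Delta^9$ deep vertices. Hence
$$\text{at most }12K\Delta^{12}\text{ vertices have a captured pivot.}\tag{1}$$

*Part 2.* If $K\ge qr/2$, then $\Delta^{cq}\le4^K$, so the expected number of $(K,q,1)$-constellations is at most $n2^{-K}$. W.h.p. there is thus no such constellation with $K_0\le K\le K_0+2r$.

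Fix a component of $G[U^*]$. Its pivots are connected under the relation "distance at most 3". Start a constellation $\mathcal C$ with the chain $P_x$ of one of them. While some pivot of the component is not captured, choose an uncaptured pivot $x$ and a captured pivot $y$ at distance at most 3. Note that $P_x$ is at distance at least 3 from $\mathcal C$.

Let $v$ be the first vertex of $P_y$ within distance 2 of $\mathcal C$. Let $v'$ be the last vertex of $P_y$, up to and including $v$, that is within distance 3 of $P_x$. It exists because $y$ qualifies. The vertices strictly between $v'$ and $v$ are at distance at least 3 from both $\mathcal C$ and $P_x$.

- If some of them lie in $I$, let $P'$ be the subchain from the first such vertex to the last. It is within distance 5 of $\mathcal C$ and within distance 6 of $P_x$. Append $P'$ and then $P_x$.
- Otherwise $v'$ and $v$ are at distance at most 3, so $P_x$ is within distance 8 of $\mathcal C$. Append $P_x$.

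Every vertex of a chain is within distance 1 of one of its $I$-vertices, so $\mathcal C$ remains a constellation with $z=1$. At least half of its chains have size $r$, and each extension adds at most $2r$ to the total size. The process must therefore stop with $K<K_0$. By (1), the component has at most $12K_0\Delta^{12}\le\Delta^{13}$ vertices.

*Part 3.* Take a maximal family of chains of size $r$ at pairwise distance at least 3, and let $M$ be their number. This family captures every deep vertex.

Put $q=\lceil\kappa\log n/\log\Delta\rceil$, so that $qr=O(\log n)$. If $M\ge2q$, there are at least $(M/2)^q$ constellations with parameters $(qr,q,q)$. By Lemma 12 and Markov's inequality, with probability at least $1-\Delta^{-q}$ we have
$$M\le2q+2n\Delta^{c+1}8^{-r}.$$
Now (1) gives $|U^*|\le12Mr\Delta^{12}\le\Delta^{13}+n\Delta^{-40}$. ∎

## 5 Greedy MIS in bounded degree and bounded arboricity graphs

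**Theorem 14.** Fix a constant $\varepsilon>0$. Let $G$ have maximum degree at most $\Delta\ge2$ and at most $n'$ non-isolated vertices, and let $\Delta^\varepsilon\le B\le n^\delta$. W.h.p., the greedy MIS of a uniformly random ordering can be computed in
$$O\!\left(\frac{\log\Delta}{\sqrt{\log B}}+\log\log n\right)$$
rounds, with $\widetilde O(n^\delta)$ local memory and $\widetilde O(m+n+n'B)$ global memory.

*Proof.* Put $b=\max\{\sqrt B,\Lambda^{20}\}$ and replace $\Delta$ by $\max\{\Delta,\Lambda\}$. Then $\log\Delta=O(\log b)$. For any chain size $O(\log\Delta)$, the number of iterations in Lemma 9 is within the claimed bound. Lemma 7 bounds the memory.

If $\Delta>n^{\delta/40}$, then $K_0=O(\log\Delta)$, and we apply Lemma 9 with chain size $K_0$. By Theorem 13(1), no vertex remains undecided.

Otherwise we apply it with chain size $r$. The undecided set $U$ then lies in $U^*$. Each vertex of $U$ gathers its $O(K_0)$-hop neighborhood in $G[U]$ by ordinary graph exponentiation, in $O(\log\log n)$ rounds. By Theorem 13(2), it stores $O(\Delta^{14})$ words and exchanges $O(\Delta^{27})$ words per round. By Theorem 13(3), the total is $O(\Delta^{40}+n)=O(n)$.

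Each vertex now simulates $K_0$ rounds of the parallel greedy algorithm, which repeatedly selects all local minima and removes their neighbors. A vertex of $I$ that survives $k$ such rounds starts a dependency path with $k$ steps [13, Lemma 2.2 and its proof]. By Theorem 13(1), every vertex is decided. ∎

**Corollary 15.** In Model 1, w.h.p., the randomized greedy MIS can be computed in
$$O\!\left(\sqrt{\log\Delta}+\log\log n\cdot\log\Bigl(2+\frac{\log\Delta}{\log\log n}\Bigr)\right)$$
rounds. This is bounded by each of $O(\sqrt{\log n})$, $O(\log\Delta+\log\log n)$ and $O(\sqrt{\log\Delta}+\log\log n\cdot\log\log\log n)$.

*Proof.* Let $D$ bound the current maximum degree. While $D>\Lambda^4$, consider the vertices that ring before time $D^{-1/2}$. W.h.p. there are $O(n/\sqrt D)$ of them. Theorem 14 with $B=D^{\delta/2}$ processes the graph they induce in $O(\sqrt{\log D}+\log\log n)$ rounds and $\widetilde O(m+n)$ global memory.

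By Lemma 5(b), the alive graph now has maximum degree at most $\Lambda\sqrt D\le D^{3/4}$. Its ordering is uniform, so we repeat on it. Once $D\le\Lambda^4$, we finish using Theorem 14 with $B=\Lambda^4$.

There are $O(\log(2+\log\Delta/\log\log n))$ stages, and the terms $\sqrt{\log D}$ decrease geometrically. ∎

For correlation clustering, CCMU reduce the maximum degree to $O(\lambda)$ by discarding high-degree vertices. That changes the greedy MIS. Algorithm 1 achieves a comparable reduction without changing it.

**Lemma 16 (Degree reduction).** Let $G$ be $\lambda$-arboric. In Model 2, w.h.p., $O(\log\log n)$ rounds reduce the computation of the randomized greedy MIS to the same problem on an induced subgraph of maximum degree at most $\Lambda(4\lambda\Lambda)^4$.

*Proof.* Put $\sigma_j=n^{-(3/4)^j}$, and let $J=O(\log\log n)$ be the first index with $\sigma_J>(4\lambda\Lambda)^{-4}$. Let $V_0=V$, and let $V_j=A_{\sigma_j}$ for $j\ge1$. By Lemma 5(b), $G[V_j]$ has maximum degree at most $\Lambda/\sigma_j$. It suffices to find the vertices of $I$ outside $V_J$.

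For $j<J$, let $G_j$ be induced by the vertices of $V_j$ that ring before time $\sigma_{j+1}$. We first show that $G_j$ has only short paths.

Orient $G[V_j]$ with out-degree at most $\lambda$. The matrix of this orientation has row sums at most $\lambda$ and column sums at most $\Lambda/\sigma_j$. So the adjacency matrix has norm at most $2\sqrt{\lambda\Lambda/\sigma_j}$ (compare [21]). Given $V_j$, the expected number of paths with $k$ edges in $G_j$ is therefore at most
$$n\left(2\sqrt{\lambda\Lambda/\sigma_j}\cdot\sigma_j^{3/4}\right)^k\le n\,\sigma_j^{k/8}.$$
W.h.p., every path in $G_j$ thus has $O((4/3)^j)$ edges.

Run Algorithm 1 with $b=n^{\delta/2}$. Put $T_j=1+Cj$ for a large integer constant $C$. We show by induction that $U_{T_j}\subseteq V_j$ for all $j\le J$.

Assume this up to some $j<J$, and let $T\ge T_j$. Let $R_j$ be the largest of $0,1,2,4,\dots$ that is at most $(\delta/8)(4/3)^j$. For $k\le j$ we have $U_{T-k}\subseteq V_{j-k}$. So in iteration $T-k$, every edge costs at most
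$$(2\Lambda/\sigma_{j-k})^2\le n^{4(3/4)^{j-k}}.$$
A path with at most $R_j/2^k$ edges then costs at most $b$. By Lemma 8, $\mathcal P_T$ contains all nontrivial descending paths of $G[U_T]$ with at most $R_j$ edges.

By Lemma 7, a vertex of $I$ that survives iteration $T$ starts a dependency path in $G[U_T]$ with at least $R_j+1=\Omega((4/3)^j)$ edges. Suppose some $x\in I\cap U_{T_{j+1}}$ had $t_x<\sigma_{j+1}$. Concatenating such paths over $C$ iterations would give a path in $G_j$ with at least $C(R_j+1)$ edges, which is impossible for large $C$. Hence $U_{T_{j+1}}\subseteq V_{j+1}$.

At the end we keep only the output vertices with time less than $\sigma_J$. The remaining graph is $G[V_J]$, and its ordering is uniform. ∎

**Theorem 17.** Let $G$ be $\lambda$-arboric. In Model 2, w.h.p., the greedy MIS of a uniformly random ordering can be computed in $O(\log\lambda/\sqrt{\log n}+\log\log n)$ rounds.

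*Proof.* Apply Lemma 16, and then Theorem 14 with $B=n^\delta$ and $\varepsilon=\delta$. ∎

**Corollary 18.** The bounds of Theorem 14, Corollary 15 and Theorem 17, applied to the graph of positive edges, hold for computing exactly the clustering that sequential `PIVOT` produces from $\pi$.

*Proof.* The clusters are the sets $\{v:p(v)=x\}$ for $x\in I$. Given $I$, the pivots are found in $O(1)$ rounds by sorting. ∎

The *1-vs-2 cycles conjecture* concerns MPC algorithms with local memory $n^\delta$, for any constant $\delta<1$, and polynomially many machines. It states that they need $\Omega(\log n)$ rounds to distinguish one $n$-cycle from two $n/2$-cycles with probability $2/3$.

**Theorem 19.** Assume this conjecture. Consider an algorithm with $\widetilde O(n^\delta)$ local memory and polynomial global memory. Suppose that on every graph of maximum degree at most 2, it outputs the greedy MIS of a given uniformly random ordering with probability at least $1-n^{-2}$. Then it cannot run in $o(\log\log n)$ rounds.

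*Proof.* See Appendix A.3. ∎

## 6 Conclusions and open questions

The randomized greedy MIS, and with it `PIVOT`, can be computed exactly in $O(\sqrt{\log n})$ rounds with strongly sublinear local memory and near-linear global memory. In Model 2, its round complexity is conditionally $\Theta(\log\log n)$ for arboricity up to $2^{\sqrt{\log n}}$. Two questions remain.

**Question 1.** Can the randomized greedy MIS of an arbitrary graph be computed in $o(\sqrt{\log n})$ rounds?

Our bound arises from balancing the length of the stored paths against the logarithm of their branching. The product of the two is limited to $O(\log n)$ by the local memory.

**Question 2.** Do $O(\sqrt{\log\lambda}+\log\log n)$ rounds suffice for the randomized greedy MIS in Model 1?

A natural approach is to overlap the stages of Corollary 15, and to let the budget in Lemma 16 grow as vertices are decided.

## A Deferred proofs

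### A.1 Proofs for Section 3

**Proof of Lemma 5.** Part (a) fails with probability at most $ne^{-\Lambda}$. For $s\le1/\Delta$, part (b) is trivial and (c) follows from (d). So it suffices to treat $s,s'\in[1/\Delta,\Lambda]$. Round $s$ down and $s'$ up to powers of two, and put $\Lambda_0=\Lambda/24$.

An alive vertex with more than $d$ alive neighbors is removed at rate more than $d$, and its number of alive neighbors never increases. So a given vertex is alive at time $s$ with more than $\Lambda_0/s$ alive neighbors with probability at most $e^{-\Lambda_0}$. This gives (b).

Given the history before time $s$, each of at most $\Lambda_0/s$ alive neighbors rings by time $s'$ independently, with probability at most $s'$. By a Chernoff bound, more than $6\Lambda_0s'/s$ of them do so with probability at most $2^{-6\Lambda_0}$. This gives (c), since rounding costs a factor of at most 4. The same Chernoff bound, applied to all the neighbors, gives (d). We finish with a union bound over the vertices and the $O(\log^2n)$ rounded pairs. ∎

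### A.2 Proofs for Section 4

**Proof of Lemma 10.** The drift calculation below adapts the potential argument of [10, 11].

Start with $F=\{y\}$. Whenever a vertex of $F$ rings, add to $F$ all of its neighbors that were alive at that moment. The final set is $F(y)$.

Call an ordered pair $(u,v)$ of adjacent vertices *open* if $u\in F$ has not rung and $v\notin F$ is alive. Let $\Psi$ be the number of open pairs, and let $d(v)$ be the current number of alive neighbors of $v$.

Consider an open pair $(u,v)$. When $u$ rings, $v$ enters $F$ and creates at most $d(v)$ open pairs. When any of the $d(v)$ alive neighbors of $v$ rings, the pair is destroyed. Summing over pairs, $\Psi$ has nonpositive drift. Also, $|F|$ has drift $\Psi$. Hence $X=\Psi+|F|/\Lambda$ has drift at most $X/\Lambda$.

Only a vertex in $N[v]$, for some open pair $(u,v)$, can change $X$ by ringing. There are at most $2\Delta X$ such vertices, and each changes $X$ by at most $2\Delta^2$.

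Put $\theta_s=e^{-2s/\Lambda}/(8\Delta^5\Lambda)$. Since $e^a-1\le a+a^2$ for $|a|\le1$, the drift of $e^{\theta_sX_s}$ is at most
$$e^{\theta_sX_s}\,X_s\left(-\frac{2\theta_s}{\Lambda}+\frac{\theta_s}{\Lambda}+8\Delta^5\theta_s^2\right)\le0 .$$
As $\theta_0X_0\le1$, Markov's inequality gives $\Pr[X_\Lambda\ge\Delta^8]\le e^{1-\theta_\Lambda\Delta^8}\le e^{-\Lambda}$. W.h.p. every vertex rings by time $\Lambda$, and then $|F(y)|\le\Lambda X_\Lambda\le\Delta^9$. A union bound over $y$ completes the proof. ∎

**Proof of Lemma 12.** We first integrate out the times of the vertices outside $I$.

*Outcomes.* An *outcome* is a pair $\omega=(I,(t_x)_{x\in I})$, where $I$ is any maximal independent set and the times are any positive reals. We ignore the null set of ties. An outcome determines all $p(v)$ and $\tau_v$.

The set $I$ is the greedy MIS exactly when $t_v>\tau_v$ for every $v\notin I$. So the outcome has density
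$$f(\omega)=\exp\Bigl(-\sum_{v\in V}\tau_v\Bigr).$$
Given $\omega$, the differences $t_v-\tau_v$ for $v\notin I$ are independent rate-1 exponentials.

Call $\omega$ *good* if it satisfies Lemma 5(a) for $v\in I$, Lemma 5(b), and Lemma 5(c) for $u\in I$. This fails with probability at most $\exp(-\log^3n)$.

*Relaxed links.* The following notions depend only on $\omega$. For $x,x'\in I$, write $t=t_x$ and $t'=t_{x'}$.

- A *relaxed step* is a path $(x,w,x')$ with $p(w)=x'$. Its weight is $\min\{1,t-t'\}$.
- A *relaxed jump* is a path $(x,a,u,x')$ with $p(u)=x'$, $\tau_a\ge t'$ and $t'\le t/\Lambda$. Its weight is $\min\{1,t^2\}$.

The *ratio* of a relaxed link $e$ is $\rho_e=t/t'>1$. Relaxed chains, which are still simple paths, and relaxed constellations are defined as before. The weight $\mathrm{wt}(\mathcal C,\omega)$ of a relaxed constellation is the product of the weights of its links.

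Every link is a relaxed link whose inner vertices ring before time $t$. Given $\omega$, this has probability at most the weight, independently for the different links of a constellation. So it suffices to bound
$$Z=\int f(\omega)\sum_{\mathcal C}\mathrm{wt}(\mathcal C,\omega)\,d\omega .$$
Here the integral includes the sum over $I$, and $\mathcal C$ ranges over the relaxed $(K,q,z)$-constellations of $\omega$. From now on we omit the word "relaxed".

Suppose, for a contradiction, that $Z>n^z\Delta^{cq}8^{-K}$. Let $\mu$ be the probability measure on pairs $(\omega,\mathcal C)$ with density $f\cdot\mathrm{wt}/Z$. Weights are at most 1, each $\omega$ has $\exp(O(\log^2n))$ constellations, and $Z\ge n^{-O(1)}$. Hence
$$\mu(\omega\text{ is not good})\le1/4.\tag{2}$$

*Loads.* For a step $e=(x,w,x')$, define
$$D_e=\{v\in N[x]\cup N[x']:t'\le\tau_v<t\},\qquad Y_e=\{y\in I\cap N(w):t'<t_y<t\}.$$
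Its *load* is $\ell_e=|D_e|\,t'+|Y_e|$. Jumps have load 0.

Within a constellation, the sets $D_e$ are pairwise disjoint. This is because links of the same chain have disjoint time intervals, and different chains are at distance at least 3. For the same reasons, the sets $Y_e$ are pairwise disjoint and contain no vertex of the constellation.

**Claim 20.** $\mathbb E_\mu\bigl[\sum_e\ell_e/\rho_e^2\bigr]\le140K$.

*Proof.* Fix $\gamma\ge2$. Given $(\omega,\mathcal C)$, let $\mathcal S$ be the set of steps of $\mathcal C$ with $\rho_e\le\gamma/2$, and let $Y=\bigcup_{e\in\mathcal S}Y_e$. For each $Y'\subseteq Y$, form an outcome $\omega'$ with the same set $I$ by dividing by $\gamma$ the times of the vertices of $Y'$ and of the $K$ vertices of $I$ on $\mathcal C$. This map has four properties.

1. *$\mathcal C$ is a constellation of $\omega'$ with the same ratios, and $\mathrm{wt}(\mathcal C,\omega')\ge\gamma^{-2K}\mathrm{wt}(\mathcal C,\omega)$.* No time is divided by more than $\gamma$, and the time of each $x'$ is divided by exactly $\gamma$. So the conditions $p(w)=x'$, $p(u)=x'$ and $\tau_a\ge t'$ persist.

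2. *$f(\omega')\ge f(\omega)\exp\bigl(\sum_{e\in\mathcal S}|D_e|\,t'_e/2\bigr)$, where $t'_e$ is the time $t'$ of $e$.* No $\tau_v$ increases. For $v\in D_e$, the old value of $\tau_v$ is at least $t'$, and the new value is at most $t/\gamma\le t'/2$.

3. *The pair $(\omega',\mathcal C)$ determines $Y'$, and hence $\omega$.* The ratios determine $\mathcal S$, and multiplying by $\gamma$ recovers the old times on $\mathcal C$. A vertex $y\in I$ outside $\mathcal C$ lies in $Y'$ exactly when, for some step $(x,w,x')\in\mathcal S$, it is adjacent to $w$ and its new time is below the old time $t'$. Indeed, a rescaled vertex of $Y_e$ has new time below $t/\gamma<t'$. An unchanged vertex of $I\cap N(w)$ has time above $t'$, since $p(w)=x'$.

4. *For fixed $I$, $\mathcal C$ and $Y'$, the map is linear with determinant $\gamma^{-K-|Y'|}$.*

By property 3, the images for different $Y'$ are disjoint. By property 1, they are all counted in $Z$. Changing variables and summing over $Y'$ gives
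$$Z\ \ge\ \gamma^{-3K}\,Z\cdot\mathbb E_\mu\Bigl[(1+1/\gamma)^{|Y|}\exp\Bigl(\sum_{e\in\mathcal S}|D_e|\,t'_e/2\Bigr)\Bigr].$$
Since $\ln(1+1/\gamma)\ge1/(2\gamma)$, we obtain $\mathbb E_\mu\exp\bigl(\sum_{e\in\mathcal S}\ell_e/(2\gamma)\bigr)\le\gamma^{3K}$. By Jensen's inequality,
$$\mathbb E_\mu\sum_{e:\ \rho_e\le\gamma/2}\ell_e\ \le\ 6K\gamma\ln\gamma .$$

For every step there is a $\gamma=2^j$ with $2\rho_e\le\gamma<4\rho_e$. The expectation in the claim is therefore at most
$$\sum_{j\ge1}16\cdot4^{-j}\cdot6K\,2^j\,j\ln2\le140K.\qquad∎$$

**Claim 21.** For a suitable absolute constant $c$, the following holds for every good $\omega$. There are numbers $Q(\mathcal C)\ge0$ with $\sum_{\mathcal C}Q(\mathcal C)\le1$ such that every constellation with $\sum_e\ell_e/\rho_e^2\le560K$ satisfies
$$\mathrm{wt}(\mathcal C,\omega)\le\tfrac12\,n^z\Delta^{cq}8^{-K}\,Q(\mathcal C).$$

*Proof.* We describe a random procedure that knows $\omega$ and guesses a constellation, or aborts. We let $Q(\mathcal C)$ be the probability that it guesses $\mathcal C$.

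The procedure builds the chains in order. For each of the first $z$ chains, it picks a uniformly random entry vertex. For each later chain, it picks the entry vertex uniformly among the at most $2K\Delta^{10}$ vertices within distance 10 of the earlier $I$-vertices. It then guesses the numbers of links before and after the entry vertex, out of at most $K^2$ options. Since $2K^3\le\Delta$, these guesses contribute a factor of at least $n^{-z}\Delta^{-11q}$ to $Q(\mathcal C)$.

Each chain is grown from its entry vertex one link at a time, *downward* from $x$ to $x'$ or *upward* from $x'$ to $x$. For each link, the procedure uses one of the following three rules, each with probability $1/3$. The *price* of a link under a rule is its weight divided by the probability that the rule picks it. We write $\rho=\rho_e$ and $\ell=\ell_e$.

**Rule 1 (any link).** Pick uniformly among the at most $2\Delta^3$ available links. The price is at most $2\Delta^3$ times the weight.

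**Rule 2 (steps).** Going downward, sort the neighbors $w$ of $x$ with $\tau_w<t$ by decreasing $\tau_w$. Pick the $i$-th with probability $t/(1+it)^2$, and continue to its pivot. These probabilities sum to at most 1. The step $e$ has $i\le|D_e|$, so its price is at most
$$(1-1/\rho)(1+|D_e|t)^2\le(1-1/\rho)\,\rho^2(1+\ell)^2 .$$

Going upward, pick $w$ uniformly among the vertices with pivot $x'$. They all lie in $D_e$. Then pick the $i$-th earliest vertex of $(I\cap N(w))\setminus\{x'\}$ with probability $1/(2i^2)$. The step $e$ has $i=|Y_e|+1$, so its price is at most
$$2(t-t')|D_e|(1+\ell)^2\le2(1-1/\rho)\,\rho\,(1+\ell)^3 .$$

**Rule 3 (jumps).** Pick $j\ge1$ with probability $2^{-j}$. Then pick uniformly among the available jumps with $\lceil\log\rho\rceil=j$. Recall that $\Lambda\le\rho$ and $2^j<2\rho$.

Going downward, $x$, $a$ and $u$ are alive at time $t/2^j$. By Lemma 5(b), there are at most $(\Lambda2^j/t)^2$ such jumps. The price is at most $\Lambda^28^j\le8\rho^5$.

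Going upward, all four vertices are alive at time $t'$, and $t\le2^jt'$. By Lemma 5(b) and (c), there are at most $(\Lambda/t')^2\Lambda2^j$ such jumps. The price is at most $\rho^2\Lambda^34^j\le4\rho^7$.

We now multiply the prices, including the factor 3 for the choice of rule. Put $\alpha=e^{-1680}/8$ and $\eta=\alpha/48$. We have $1-1/\rho\le\ln\rho\le\eta\rho^{1/\eta}$ and $1+\ell\le\rho^2e^{\ell/\rho^2}$. So under Rule 2 or Rule 3, every link has price at most
$$48\,(1-1/\rho)\,\rho^7(1+\ell)^3\ \le\ \alpha\,\rho^{13+1/\eta}\,e^{3\ell/\rho^2}.\tag{3}$$

The links of a chain fall into three classes.

- For links with $t'\ge\Delta^{-4}$, we use (3). Their ratios telescope to a product of at most $\Lambda\Delta^4\le\Delta^5$.
- For links with $t<\Delta^{-4}$, Rule 1 gives price at most $6/\Delta\le\alpha$.
- At most one link remains. Rule 1 gives it price at most $6\Delta^3\le\alpha\Delta^4$.

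The constellation has $K-q$ links in total. Therefore
$$\frac{\mathrm{wt}(\mathcal C,\omega)}{Q(\mathcal C)}\le n^z\,\Delta^{(80+5/\eta)q}\,\alpha^{K-q}\,e^{1680K}= n^z\,\Delta^{(80+5/\eta)q}\,\alpha^{-q}\,8^{-K}.$$
Since $2/\alpha\le\Delta$ for large $n$, the claim holds with $c=81+5/\eta$. ∎

By (2), Claim 20 and Markov's inequality, the pairs $(\omega,\mathcal C)$ covered by Claim 21 have $\mu$-measure at least $1/2$. Summing the bound of Claim 21 over $\mathcal C$ and integrating against $f$ gives
$$Z/2\le\tfrac12\,n^z\Delta^{cq}8^{-K}.$$
This contradicts our assumption on $Z$ and proves Lemma 12. ∎

### A.3 Proofs for Section 5

**Proof of Theorem 19.** We shrink the cycles by repeatedly contracting short paths, following the approach of Ghaffari, Kuhn and Uitto [18]. Suppose the algorithm runs in $o(\log\log n)$ rounds. Put $k=\lfloor\sqrt{\log n}\rfloor$, and fix $\xi>0$ with $(1+\xi)\delta<1$.

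We maintain a graph $H$ of maximum degree at most 2 that has the same number of components as the input. In one phase, we delete each edge of $H$ independently with probability $k^{-1/2}$, and pad the result to $n$ vertices. Call this graph $H'$. We take $\lceil n^\xi\rceil$ disjoint copies of $H'$ and one uniformly random ordering of all their vertices.

Run the algorithm on this graph. In parallel, for each vertex $s$ of degree 1 in $H'$, run it with the same ordering after deleting the edge at every copy of $s$. Over all phases, all of these runs are correct with probability $1-o(1)$.

A vertex whose output changes in some copy lies on the path of $H'$ that contains $s$. Suppose this path has at most $k$ vertices. Since $k!=n^{o(1)}$, w.h.p. some copy of it is ordered increasingly from $s$. In that copy, the output changes at every vertex of the path other than $s$. So $s$ learns the vertex set of its path, and can check that no edge of $H'$ leaves it. We contract all such paths in $H$.

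A vertex in a component of $H'$ with more than $k$ vertices has at least $k/2$ consecutive undeleted edges on one side. This has probability at most $2e^{-\sqrt k/2}$. Uncut cycles of length at most $k$ contribute at most $2k$ vertices, and the number of paths is at most the number of deleted edges plus 2. The expected number of vertices after the phase is therefore at most $2|V(H)|/\sqrt k+3k$.

After $O(\log n/\log\log n)$ phases, the expected size of $H$ is $O(k)$. With probability $1-o(1)$ it then fits on one machine, which counts its components. The total number of rounds is $o(\log n)$, contradicting the conjecture. ∎
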